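# The size of linear descriptions of assignment polytopes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fix integers $k\ge 3$ and $1\le s<k$. We prove that, as $n\to\infty$, the $(k,s)$ assignment polytope of order $n$ has $n^{(s+o(1))n^k}$ facets and extension complexity $2^{\Theta(n^s)}$. In particular, the three-index axial polytope has $n^{(1+o(1))n^3}$ facets. The Latin square polytope has $n^{(2+o(1))n^3}$ facets and extension complexity $2^{\Theta(n^2)}$. For $s\ge2$, the proofs use a decomposition theorem of Keevash to complete partial solutions.

## 1 Introduction

The $(k,s)$ assignment problem of order $n$, denoted $(k,s)AP_n$, selects $k$-tuples over $n$ symbols so that every choice of values for $s$ of the indices appears in exactly one selected tuple. The *axial* problems have $s=1$. The *planar* problems have $s=2$, and their solutions are sets of $k-2$ mutually orthogonal Latin squares. Magos, Mourtos and Appa ([16], see also [2]) studied the convex hull $P_I^{(k,s)}$ of the solutions, with a polyhedral characterisation of the whole class as the eventual aim. For $k=2$, Birkhoff's theorem gives such a characterisation with $n^2$ inequalities.

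For $k\ge3$, work has concentrated on the dimension ([2, 8, 14, 16]) and on particular families of facets, such as those arising from cliques and odd holes ([4, 10, 11, 15, 16]). Superpolynomial lower bounds for extended formulations of three-dimensional matching appear in [3]. We know of no earlier determination, for any $k\ge3$, of even the order of magnitude of the logarithm of the number of facets.

This paper establishes how large a polyhedral characterisation must be, for all fixed $k\ge3$ and $1\le s<k$, as $n\to\infty$. In the original variables it takes $n^{(s+o(1))n^k}$ inequalities (Theorem 5.1). With arbitrary additional variables it takes $2^{\Theta(n^s)}$ (Theorem 6.1). Table 1 lists the most familiar cases.

*Table 1: The size of a linear description.*

| $(k,s)$ | Solutions | Facets | Extension complexity |
|---|---|---|---|
| $(3,1)$ | three-index axial assignments | $n^{(1+o(1))n^3}$ | $2^{\Theta(n)}$ |
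| $(3,2)$ | Latin squares | $n^{(2+o(1))n^3}$ | $2^{\Theta(n^2)}$ |
| $(4,2)$ | pairs of orthogonal Latin squares | $n^{(2+o(1))n^4}$ | $2^{\Theta(n^2)}$ |

The facets are obtained as follows. Almost all tuples are divided into about $n^{k-s}$ classes. A heavily weighted reference solution occupies most of the constraints. A small Boolean circuit, itself built from tuples, can make room for $t$ tuples of any one class, at a price that is strictly concave in $t$. Every way of ordering all the classes then gives a different facet.

Several ideas come from elsewhere. Bárány and Pór [5] showed that random $0/1$ polytopes can have superexponentially many facets. Castillo and Ferroni [9] recently constructed $0/1$ polytopes with almost factorially many, and the use of permutohedra for this purpose is theirs. Here the polytope is prescribed, and the difficulty is to make almost all of its $n^k$ coordinates contribute. Our classes are a hypergraph version of the induced matchings of Alon, Moitra and Sudakov [1].

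The bound on extended formulations follows the strategy of Rothvoss [17], who treated matchings in complete graphs. It also uses the routing idea of Göös, Jain and Watson [12], whose bound for bounded-degree instances loses a logarithmic factor in the exponent, and the information inequalities of [6, 7]. Exponential bounds for other formulations are the subject of the recent preprint [20], which is not used here.

Notation is fixed in Sections 1.1 and 1.2. Section 2 deals with a normal form for inequalities and with the completion of partial solutions. Section 3 represents circuits by tuples, and Section 4 constructs the classes. The facets are counted in Section 5, while Section 6 treats extended formulations.

### 1.1 Definitions and notation

Throughout, $k\ge3$ and $1\le s<k$ are fixed and $n$ is large. Let $K=\{1,\dots,k\}$, let $Q_{k,s}$ be the set of $s$-subsets of $K$, and put $R=\binom ks\ge3$. The *symbols* are $0,\dots,n-1$.

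An *entry* is a pair $(i,v)$ of an index $i\in K$ and a symbol $v$. A *partial tuple* is a set of entries with distinct indices, and the set of these indices is its *type*. A *tuple* $e=(e_1,\dots,e_k)$ has type $K$, and a *row* has type in $Q_{k,s}$. Thus every tuple contains $R$ rows.

A set of tuples *covers* the rows contained in its members. It is a *packing* if no two members share a row. A *solution* is a packing that covers all rows. Sets are identified with their incidence vectors, and $a(Y)=\sum_{e\in Y}a_e$.

For a prime $q>k$, the words $(\phi(1),\dots,\phi(k))$, where $\phi\in\mathbb F_q[X]$ has degree less than $s$, form a solution of order $q$. This is the *Reed–Solomon code*.

### 1.2 Mathematical formulation

The solutions are the binary vectors satisfying

$$\sum\{x_e: e\supset\rho\}=1\quad\text{for every row }\rho. \tag{1.1}$$

Their convex hull is $P_I^{(k,s)}$, and the matrix of (1.1) is $A_n^{(k,s)}$. The *extension complexity* $\operatorname{xc}(P)$ of a polytope $P$ is the least number of facets of a polytope that has $P$ as an affine image.

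## 2 Inequalities and partial solutions

### 2.1 General concepts

The upper bound on the number of facets follows from a standard volume argument (see [19]).

**Proposition 2.1.** *$P_I^{(k,s)}$ has at most $(n^k+1)\,n^{sn^k}$ facets.*

*Proof.* Let $d\ge 1$ be the dimension. Some projection onto $d$ coordinates is injective on the affine hull. The image is a lattice polytope inside $\{y\ge0:\sum y_i\le n^s\}$, so its volume is at most $n^{sd}/d!$. A triangulation using its vertices therefore has at most $n^{sd}$ simplices. Every facet contains one of the $d+1$ facets of one of these simplices. □

We use the following special case of [13, Theorem 1.7].

**Theorem 2.2 (Keevash).** *There is $h=h(k,s)$ such that, for every $\varepsilon\in(0,1]$, there is $\delta>0$ for which the following holds when $n$ is large. Let $G$ be the set of rows not covered by a packing $Y$. Suppose that, for every $i\in K$ and any $t\le h$ distinct partial tuples $f_1,\dots,f_t$ of size $s-1$ whose types omit $i$,*

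$$\Big|\,\big|\{v: f_j\cup\{(i,v)\}\in G\text{ for all }j\}\big|-\varepsilon^tn\,\Big|\le\delta n. \tag{2.1}$$

*Then $Y$ is contained in a solution.*

Condition (2.1) gives the typicality required in [13]. The balance condition required there is automatic. Indeed, if the type of $f$ is contained in $S\in Q_{k,s}$, then $f$ lies in $n^{s-|f|}-|\{e\in Y:e\supset f\}|$ rows of $G$ of type $S$, and this number does not depend on $S$. For $s=1$ the theorem is not needed, since every packing extends.

Taking $\varepsilon=1$ shows that every packing on a set of at most $\delta n/h$ symbols extends to a solution. In particular, $P_I^{(k,s)}\ne\emptyset$ for large $n$.

### 2.2 Reduced inequalities

Call a vector $a$ *reduced* if it vanishes on all tuples with at most $s$ non-zero symbols. The next lemma uses the interchange argument of [16]. Its second part is a statement about dimension, a subject treated more fully in [8, 14].

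**Lemma 2.3.** *Suppose that the order is $q>2^{s+1}$ and that a solution exists.*

*(i) Every vector is congruent to a reduced one modulo the row space of $A_q^{(k,s)}$.*

*(ii) If $a$ is reduced and $ax$ is constant on the solutions, then $a=0$.*

*Proof.* Let $e^J$ be obtained from $e$ by replacing the symbols outside $J\subseteq K$ by $0$. Put

$$\Delta_Ia(e)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}a_{e^J}.$$

Then $a=\sum_{I\subseteq K}\Delta_Ia$. The value $\Delta_Ia(e)$ depends only on the symbols $e_i$ with $i\in I$, and it vanishes if one of them is $0$. Hence $\sum_{|I|\le s}\Delta_Ia$ lies in the row space and $\sum_{|I|>s}\Delta_Ia$ is reduced. This proves (i).

For (ii), fix $I$ with $|I|=s+1$. Take a solution $x$ and a tuple $e\in x$, and choose symbols $e_i'\neq e_i$, $i\in I$, independently and uniformly. For non-empty $J\subseteq I$, consider the partial tuple equal to $e'$ on $J$ and to $e$ on $I\setminus J$. It lies in a member of $x$ with probability at most $1/(q-1)$, since $s$ entries determine that member.

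As $2^{s+1}-1<q-1$, there is a choice for which $e$ is the only member of $x$ whose $i$th symbol is in $\{e_i,e'_i\}$ for all $i\in I$. By permuting symbols, we obtain such a solution for any prescribed $e$ and $e'$.

For each $J\subseteq I$, apply to $x$ the interchanges $e_i\leftrightarrow e_i'$, $i\in J$. Add the resulting values of $ax$ with signs $(-1)^{|J|}$. The sum is $0$. Every member other than $e$ is fixed by one of the interchanges, so its terms cancel. Thus all $(s+1)$-fold differences of $a$ in distinct indices vanish, and $\Delta_Ia=0$ whenever $|I|>s$. For $|I|\le s$ we have $\Delta_Ia=0$ because $a$ is reduced. □

Fix a prime $q>\max\{k,2^{s+1}\}$, and call the symbols $0,\dots,q-1$ *special*. A packing $Y$ is *robust* if it uses no special symbol and every packing obtained from it by adding at most $q^s$ tuples extends to a solution.

**Lemma 2.4.** *Let $Y$ be robust and let $a$ be reduced. If $ax=a_0$ for all solutions $x\supseteq Y$, then $a(Y)=a_0$.*

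*Proof.* It suffices to show that $a_e=0$ for every tuple $e$ sharing no row with $Y$. Choose a set $B_i$ of $q$ symbols containing $0$ and $e_i$, all of them special except possibly $e_i$. A row within $B=B_1\times\dots\times B_k$ is a row of $e$ or has a special symbol, so $Y$ does not cover it.

Let $Z$ be a solution of order $q$ on $B$, and extend $Y\cup Z$ to a solution. Replacing $Z$ by any other solution on $B$ gives another solution containing $Y$. Hence $a(Z)$ does not depend on $Z$. By Lemma 2.3(ii), $a$ vanishes on $B$. □

### 2.3 A reference solution

Fix $\eta\in(0,1/4)$. Let $\ell$ be a prime with $n^\eta\le\ell\le2n^\eta$, and let $p$ be the least prime with $p\ell\ge n$. By the prime number theorem, $p\ell=(1+o(1))n$. Write each integer in $[0,p\ell)$ as $u\ell+v$, with *cell* $u\in\mathbb F_p$ and *position* $v\in\mathbb F_\ell$.

Let $C$ consist of the words whose $i$th symbol has cell $\phi(i)$ and position $\psi(i)$, where $\phi\in\mathbb F_p[X]$ and $\psi\in\mathbb F_\ell[X]$ have degree less than $s$. Its members are called *codewords*. Since $C$ is a solution of order $p\ell$, every row lies in exactly one codeword.

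**Definition 2.5.** *A multiset of rows is $\theta$-sparse if, for every partial tuple $f$ of size $s-1$ with symbols below $p\ell$, at most $\theta n$ of its members lie in codewords containing $f$. It is sparse if it is $o(1)$-sparse. A set of tuples is called $\theta$-sparse, or sparse, if its set of rows is.*

In a $\theta$-sparse multiset, at most $\theta n$ members contain a given $f$ of size $s-1$. Consequently, $O(\theta n^j)$ members contain a given partial tuple of size $s-j$, for $1\le j\le s$.

**Lemma 2.6.** *For every $\varepsilon\in(0,1)$ there is $\theta>0$ with the following property. For large $n$ there is a set $C_1$ of $(1-\varepsilon+o(1))n^s$ codewords, with all symbols below $n$, such that every packing $Y$ for which $Y\setminus C_1$ is $\theta$-sparse extends to a solution.*

*Proof.* We may assume $s\ge2$. Let $C^+$ be the set of codewords with all symbols below $n$. Let $f$ be a partial tuple of size $s-1$ with symbols below $n$. The codewords through $f$ take every value exactly once at each index outside its type, so all but $o(n)$ of them belong to $C^+$.

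Put each member of $C^+$ into $C_0$ independently with probability $\varepsilon$. Let $C_1=C^+\setminus C_0$, and let $G_0$ be the set of rows covered by $C_0$.

Take $i,f_1,\dots,f_t$ as in Theorem 2.2. At most one codeword contains two given $f_j$. So, for all but $o(n)$ symbols $v$, the rows $f_j\cup\{(i,v)\}$ lie in $t$ distinct members of $C^+$. Different symbols $v$ involve different codewords. By Chernoff's inequality and a union bound, we can fix an outcome in which $C_1$ has the stated size and $G_0$ satisfies (2.1) with error $o(n)$.

Add to $Y$ all members of $C_1$ sharing no row with it, and let $G$ be the set of rows left uncovered. If a row belongs to exactly one of $G$ and $G_0$, then its codeword is outside $C^+$ or contains a row of $Y\setminus C_1$. Hence $G$ satisfies (2.1) with error $(h\theta+o(1))n$. Take $\theta=\delta/2h$. □

## 3 Circuits made of tuples

### 3.1 Wires

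Call two members of $Q_{k,s}$ adjacent if they share $s-1$ indices. The resulting graph is connected, and it contains a triangle because $k\ge3$.

A walk $S_0,\dots,S_L$ in this graph defines a *pattern*, made of tuples whose symbols are formal letters. Start with a row $\rho_0$ of type $S_0$ carrying $s$ distinct letters. For $j=1,\dots,L$, extend $\rho_{j-1}$ to a tuple $e^j$ using $k-s$ new letters, and let $\rho_j$ be the row of $e^j$ of type $S_j$.

A letter occurring in $e^j$ and $e^{j'}$, with $j<j'$, occurs in all of $\rho_j,\dots,\rho_{j'-1}$. It follows that $e^j$ and $e^{j+1}$ share only the row $\rho_j$, and that non-consecutive tuples share no row.

The pattern is a *wire* if the walk splits into three consecutive parts, each visiting every type. Then no letter occurs in all the rows $\rho_j$ of one part. So a tuple $e^j$ meeting $\rho_0$ has $j$ in the first part, and one meeting $\rho_L$ has $j$ in the last part. The middle part now gives the following property.

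$$\text{No letter occurs both in a tuple meeting }\rho_0\text{ and in a tuple meeting }\rho_L. \tag{3.1}$$

In particular, every row of a wire other than $\rho_0$ and $\rho_L$ has a letter outside $\rho_0\cup\rho_L$. Since the graph is connected and not bipartite, any two types are joined by wires of bounded length and of either parity.

### 3.2 Systems of equations

A *system* is a list of equations in binary variables, each stating that a sum of at most four literals equals $1$. A literal is a variable $z$ or its complement $1-z$. The *size* of a system is its number of variables and equations.

**Lemma 3.1.** *Let $\mathcal T$ be a sparse set of rows without special symbols. Consider a system of size $o(n^s)$ with a variable $v_\tau$ for each $\tau\in\mathcal T$. For large $n$ there are a sparse set $\Gamma$ of tuples without special symbols and a set $\Lambda$ of rows, disjoint from $\mathcal T$, with the following properties.*

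*(i) Every tuple of $\Gamma$ contains a row of $\Lambda$, and $\Gamma$ covers $\Lambda$.*

*(ii) The subsets of $\Gamma$ covering each row of $\Lambda$ exactly once, called states, are packings. They correspond to the solutions of the system by a bijection that is affine in both directions.*

*(iii) A state covers $\tau\in\mathcal T$ if and only if $v_\tau=0$.*

*Proof.* Regard each $\tau$ as one more occurrence of the literal $1-v_\tau$. Replace each variable by a chain $z_1,z_2,\dots$ with $z_j+z_{j+1}=1$, and give each of its occurrences its own member of the chain, of the appropriate parity. Now no complements appear, and each variable occurs between one and three times.

In a first stage, choose a tuple for every variable and a row for every equation. In a second stage, choose a wire of even length for every occurrence. It starts at a row of the variable's tuple, a different row being used for each occurrence. It ends at the row of the equation, or at $\tau$. Apart from these prescribed ends, all rows are to be distinct and outside $\mathcal T$.

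Let $\Gamma$ consist of all the chosen tuples. Let $\Lambda$ consist of the rows $\rho_0,\dots,\rho_L$ of all the wires, except those in $\mathcal T$. In a state, the tuples of a wire alternate between present and absent. The last one is therefore present exactly when the variable's tuple is. Each row outside $\Lambda$ lies in at most one tuple of $\Gamma$. Properties (i)–(iii) follow.

It remains to make the choices, which we do by the usual random greedy method. In each stage we have a list of at most $\theta n^s$ patterns of bounded size, each with zero or two prescribed rows, its *roots*. The multiset of roots and the set of rows already in use, including $\mathcal T$, are $\theta$-sparse. Here we may take $n^{-1/2}\le\theta=o(1)$.

Treat the patterns in turn, and stop if the rows in use cease to be $\sqrt\theta$-sparse. Give the free letters of the current pattern independent uniform non-special symbols, conditioned on two events:

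- these symbols differ from each other and from the symbols of the roots;
- no row other than a root receives a value already in use.

Every non-root row has a free letter, so the two events hold together with probability $1-O(\sqrt\theta)\ge1/2$. By (3.1), distinct rows of the pattern receive distinct values.

Fix a row $\rho$. Whatever the earlier choices, a non-root row with $j$ free letters takes the value $\rho$ with probability $O(n^{-j})$. It can do so only if its $s-j$ prescribed entries lie in $\rho$, which happens for $O(\theta n^j)$ patterns. These bounds sum to $O(\theta)$ over the list.

For $f$ of size $s-1$, there are $O(n)$ rows in the codewords through $f$. So the conditional probabilities that successive patterns use one of them as a new row have deterministic upper bounds of sum at most $\mu$, where $\mu=\Theta(\theta n)$. The probability that at least $t=\lceil6\mu\rceil$ patterns do so is at most $\mu^t/t!\le2^{-t}$. A union bound over $f$ shows that, with positive probability, the rows in use remain $O(\theta)$-sparse. In that case the process does not stop early. □

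The next lemma prevents the internal variables of a circuit from contributing unwanted equations. Circuits have fan-in two, and their size includes their inputs.

**Lemma 3.2.** *Let $\mathcal A$ be the set of binary vectors $v$ for which a given circuit of size $z$ accepts $(v,w)$ for some $w$. Suppose that $0\in\mathcal A$. There is a system of size $O(z)$, whose variables include $v$, such that*

*(i) its solutions project onto $\mathcal A$;*

*(ii) an affine function that is constant on the solutions with $v=0$ agrees, on all solutions, with an affine function of $v$ alone.*

*Proof.* Take a variable $u_i$ for each input and each gate. Express correct evaluation and acceptance by $O(z)$ clauses of at most three literals. Add one variable $t$. For each clause with literals $l_1,\dots,l_j$, add variables $\omega_0,\dots,\omega_j$ and the conditions

$$\omega_0+\dots+\omega_j=1,\qquad \omega_0\le t,\qquad \omega_i\le l_i\quad(1\le i\le j).$$

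If $u_i$ represents the input $v_i$, add a variable $v_i'$ and the conditions

$$(1-u_i)+v_i+v_i'=1,\qquad v_i\le1-t,\qquad v_i'\le t.$$

Write each inequality $l\le l'$ as $l+(1-l')+\xi=1$, with a new slack variable $\xi$.

When $t=0$, the clauses must hold and $v$ is the input. When $t=1$, we have $v=0$ and $u$ is arbitrary. This proves (i).

On solutions, every variable is an affine function of $t$, $v$, $u$ and the $\omega_i$ with $i\ge1$. Express the given function in these variables. Set $t=1$ and $\omega_0=1$ in every clause. Since $u$ is then arbitrary, its coefficients vanish. Next choose $u$ with $l_i=1$, and move the value $1$ from $\omega_0$ to $\omega_i$ in the corresponding clause. This shows that the coefficient of $\omega_i$ vanishes. Finally, $v=0$ occurs with both values of $t$, so the coefficient of $t$ vanishes. □

## 4 A partition into induced packings

The following result adapts the geometric construction of [1] to all $(k,s)$. A hash function replaces the greedy colouring used there, so that a small circuit can recognise the classes.

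**Proposition 4.1.** *For fixed $\eta>0$ there are a set $E$ of $(1-o(1))n^k$ tuples and a colouring $\kappa$ of $E$ with $O(n^{k-s+\eta})$ colours such that*

*(i) every colour class is a packing;*

*(ii) if a class covers all rows of some $e\in E$, then $e$ belongs to that class;*

*(iii) membership in $E$ and the value of $\kappa$ are computed by circuits of size $(\log n)^{O(1)}$.*

*Proof.* Let $B$ be a large constant integer and let $r=\lceil\log_Bn\rceil$. Identify each symbol with its vector of digits in $\{0,\dots,B-1\}^r$.

For $s<j\le k$, let $I_j=\{1,\dots,s,j\}$. Clearing denominators in the divided difference gives non-zero integers $c_{ji}$, $i\in I_j$, with the following property: $\sum_ic_{ji}y_i=0$ exactly when the $y_i$ are the values on $I_j$ of a real polynomial of degree less than $s$. Define vectors in $\mathbb Z^r$ by

$$\lambda_j(e)=\sum_{i\in I_j}c_{ji}e_i,\qquad \delta_j(e)=c_{j1}e_1-c_{jj}e_j.$$

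If all digits are independent and uniform, then $\|\delta_j(e)\|^2$ has some mean $\mu_j$ and variance $O(r)$. Let $E$ consist of the tuples with $|\,\|\delta_j(e)\|^2-\mu_j|\le r/2$ for all $j$. Since $B^r<Bn$, Chebyshev's inequality shows that $E$ omits $O(n^k/r)$ tuples.

At most $2^r\binom{2r}r\le8^r$ vectors $d\in\mathbb Z^r$ satisfy $\|d\|^2\le r$. Take a prime $\pi$ between $8^r$ and $2\cdot8^r$. A random homomorphism $H:\mathbb Z^r\to\mathbb F_\pi$ vanishes on a given non-zero such $d$ with probability $1/\pi$. Fix $H$ vanishing on none of them, and put

$$\kappa(e)=\big(\lambda_j(e),H(\delta_j(e))\big)_{s<j\le k}.$$

There are at most $(cB)^{r(k-s)}$ colours, where $c$ depends only on $k$. This is $O(n^{k-s+\eta})$ when $B$ is large enough. Property (iii) holds because only arithmetic on $O(\log n)$ bits is involved.

Suppose that two tuples have the same values $\lambda_j$ for all $j$. Digit by digit, their difference is the sequence of values on $K$ of a polynomial of degree less than $s$. If they also share a row, they are equal. This proves (i).

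For (ii), fix $j$, let $z_j$ be the value of $\lambda_j$ on the class, and put $d=\lambda_j(e)-z_j$. Let $e'$ and $e''$ be members of the class agreeing with $e$ on $I_j\setminus\{1\}$ and $I_j\setminus\{j\}$, respectively. Then $\delta_j(e')=\delta_j(e)-d$ and $\delta_j(e'')=\delta_j(e)+d$. Hence

$$2\|d\|^2=\|\delta_j(e')\|^2+\|\delta_j(e'')\|^2-2\|\delta_j(e)\|^2\le2r.$$

Since $e'$ and $e''$ have the same colour, $H(2d)=0$, and so $d=0$. Thus $e$ has the same values $\lambda_j$ as the class. It shares a row with a member, so it equals that member. □

## 5 The facets of the $(k,s)$ assignment polytope

**Theorem 5.1.** *For fixed $k\ge3$ and $1\le s<k$, the number of facets of $P_I^{(k,s)}$ is $n^{(s+o(1))n^k}$ as $n\to\infty$.*

*Proof.* Proposition 2.1 gives the upper bound. For the lower bound, fix small $\varepsilon,\eta>0$. Take $C$ and $C_1$ from Section 2.3, and $E$ and $\kappa$ from Proposition 4.1.

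**Boxes.** A partial tuple lies in the *box* of $\phi\in\mathbb F_p[X]$, where $\deg\phi<s$, if its $i$th symbol has cell $\phi(i)$ for every $i$ in its type. Every row lies in exactly one box. A box is *inner* if all its symbols are non-special and below $n$. All but $o(p^s)$ boxes are inner.

The *shift* $\sigma$ of a box is the residue modulo $\ell$ of $\phi(0)\in\{0,\dots,p-1\}$. Let $w=\lceil\sqrt\ell\rceil$. Within the box, an entry is *marked* if its position lies in $\sigma+\{0,\dots,Rw-1\}$. Split these positions into intervals $J_S$, $S\in Q_{k,s}$, of length $w$, in a fixed order.

A codeword is *plain* if its box is inner and it has no marked entry. Let $\mathcal T$ be the set of rows that lie in an inner box and have a marked entry.

The codewords through a partial tuple of size $s-1$ arise from $p$ choices of $\phi$ and, independently, $\ell$ choices of $\psi$. These choices of $\phi$ have distinct values $\phi(0)$. For each $\psi$, at most $kRw\lceil p/\ell\rceil$ of them give a marked entry. Therefore $\mathcal T$ is $O(\ell^{-1/2})$-sparse, $|\mathcal T|=O(n^s\ell^{-1/2})$, and all but $o(n^s)$ codewords are plain.

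Let $\rho$ be a row of type $S$ in a plain codeword. The other $R-1$ rows of that codeword are the *siblings* of $\rho$. Extend $\rho$ to a tuple $\rho^*$ in the same box, using positions in $J_S$ for the new entries:

- if $s\ge2$, always use the first position of $J_S$;
- if $s=1$, let the first two new positions encode the position of $\rho$ in base $w$, and use the first position of $J_S$ for any others.

Let $T(\rho)\subseteq\mathcal T$ consist of the $R-1$ rows of $\rho^*$ other than $\rho$. Then

$$\text{each member of }T(\rho)\text{ determines the box and type of }\rho,\text{ and }T(\rho)\text{ determines }\rho. \tag{5.1}$$

The type is read from a marked entry. The last assertion follows from the encoding when $s=1$. When $s\ge2$, it holds because every entry of $\rho$ occurs in a member of $T(\rho)$.

**Classes.** Let $D^*$ consist of the tuples of $E$ whose $R$ rows lie in plain codewords and in boxes with pairwise distinct shifts.

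We have $|D^*|=(1-o(1))n^k$. Only the condition on shifts needs checking. Take types $S\ne S'$ and $i\in S\setminus S'$, and fix all symbols of a tuple except the $i$th. The box of its row of type $S'$ is then fixed. For its row of type $S$, the value $\phi(0)$ is an injective function of the cell of the $i$th symbol. So the two shifts coincide for a fraction $O(1/\ell)$ of all tuples.

On $D^*$, refine $\kappa$ by also recording the positions of the $k$ symbols and, for each type, the shift of the box of that row. From now on, *class* refers to this refinement. The number of classes is

$$\nu=O\big(n^{k-s+(k+R+1)\eta}\big). \tag{5.2}$$

Suppose that two rows covered by one class lie in the same box. The recorded shifts show that they have the same type, and the recorded positions then show that they are equal. Thus

$$\text{the rows covered by a class lie in pairwise distinct boxes.} \tag{5.3}$$

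For $e\in D^*$, let $U(e)$ be the union of the sets $T(\rho')$ over all siblings $\rho'$ of rows of $e$. By (5.1) and (5.3), it has $c=R(R-1)^2$ members, and the sets $U(e)$ within one class are disjoint.

**The circuit.** Put $m=n^s$ and

$$g(t)=m+(m-1)+\dots+(m-t+1),\qquad g(0)=0.$$

Let $y$ consist of binary variables $y_i,y_i',y_i''$, for $0\le i\le\lceil2\log_2m\rceil$, and define

$$N(y)=\sum_i2^i(y_i+y_i'-y_i'').$$

This takes every value $g(t)$ with $0\le t\le m$. It vanishes on the vectors with supports $\{y_i,y_i''\}$, $\{y_i',y_i''\}$ and $\{y_i,y_i',y_{i+1}''\}$. Hence a linear function vanishing on all binary zeros of $N$ is a multiple of $N$.

Let $\mathcal A$ be the set of pairs $(V,y)$, with $V\subseteq\mathcal T$, such that

$$V\subseteq\bigcup_{e\in Q}U(e)\ \text{ for some class }Q,\qquad N(y)=g\big(\lfloor|V|/c\rfloor\big). \tag{5.4}$$

It contains $(\emptyset,0)$. A certificate of membership consists of a colour and, for every $\tau\in\mathcal T$, a tuple $e_\tau$. For each $\tau\in V$, a circuit checks that $e_\tau$ belongs to $D^*$, has that colour and satisfies $\tau\in U(e_\tau)$. Each check takes $(\log n)^{O(1)}$ gates, by Proposition 4.1(iii) and interpolation over $\mathbb F_p$ and $\mathbb F_\ell$. The circuit also counts $V$ and checks the equation in (5.4). Its size is $|\mathcal T|(\log n)^{O(1)}=o(n^s)$.

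Apply Lemma 3.2 and then Lemma 3.1, with $v_\tau=1$ meaning $\tau\in V$. We obtain $\Gamma$ and $\Lambda$. Each state $Z$ gives a pair $(V(Z),y(Z))\in\mathcal A$, and every pair in $\mathcal A$ arises. Here $V(Z)$ is the set of rows of $\mathcal T$ left uncovered by $Z$, and $y$ is an affine function of the coordinates in $\Gamma$.

**The inequalities.** Let $M$ be the set of plain codewords in $C_1$ that share no row with a tuple of $\Gamma$. Let $M^*$ consist of the tuples $\rho^*$ with $\rho$ covered by $M$. Let $D$ consist of the tuples of $D^*$ all of whose rows are covered by $M$. Since $\Gamma$ covers $o(n^s)$ rows,

$$|M|\ge(1-\varepsilon-o(1))n^s,\qquad|D|\ge(1-R\varepsilon-o(1))n^k. \tag{5.5}$$

The sets $\Gamma,M^*,M,D$ use no special symbol. They are pairwise disjoint, since their members have respectively $0,1,R,R$ rows covered by $M$, and no member of $D$ is a codeword.

Let $D_1,\dots,D_\nu$ be the intersections of $D$ with the classes. A *ranking* is a map $\gamma$ on $D$ that takes each $D_j$ bijectively onto $\{m,m-1,\dots,m-|D_j|+1\}$. Its values are positive, because $D_j$ is a packing. Given $\gamma$, define

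$$\begin{aligned}
F_1(x)&=\sum_{\rho\in\Lambda}\Big(\sum_{e\in\Gamma,\ e\supset\rho}x_e-1\Big),\\
F_2(x)&=\sum_{b\in M}\Big((R-1)x_b+\sum_{\rho\subset b}x_{\rho^*}-(R-1)\Big),\\
F_3(x)&=\sum_{e\in D}\gamma(e)x_e-N(y(x)).
\end{aligned}$$

**Lemma 5.2.** *Every packing $x$ satisfies $F_1(x)\le0$. If $F_1(x)=0$, then $F_2(x)\le0$. If $F_1(x)=F_2(x)=0$, then $F_3(x)\le0$.*

*Proof.* The first claim is immediate. If $F_1(x)=0$, then $Z=x\cap\Gamma$ is a state. Take a class $Q$ as in (5.4), and let $\mathcal O$ be the set of siblings of the rows covered by $Q$. By (5.3), the part of $\mathcal O$ in any box is either empty or the set of siblings of a single row. In particular, $\mathcal O$ has at most one row of each type in each box.

If $\rho^*\in x\cap M^*$, then $T(\rho)\subseteq V(Z)$, so (5.1) gives $\rho\in\mathcal O$. Hence, for each $b\in M$, the packing $x$ contains at most $R-1$ of the tuples $\rho^*$ with $\rho\subset b$. It contains none of them if $b\in x$. Every term of $F_2$ is therefore non-positive.

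Suppose that all these terms vanish, and let $X=x\cap D$. Take $e\in X$ and a row $\rho$ of $e$, lying in $b\in M$. Neither $b$ nor $\rho^*$ belongs to $x$. So $x$ contains $(\rho')^*$ for every sibling $\rho'$ of $\rho$. All these siblings lie in $\mathcal O$, which forces $\rho$ to be covered by $Q$.

This holds for every row of $e$. By Proposition 4.1(ii), $e$ lies in the colour class of $\kappa$ containing $Q$. That colour class is a packing and $e$ shares a row with a member of $Q$, so $e\in Q$. We have also shown that $U(e)\subseteq V(Z)$.

Thus $X$ lies in a single $D_j$, and $c|X|\le|V(Z)|\le m$. Since $g$ is increasing on $\{0,\dots,m\}$,

$$\gamma(X)\le g(|X|)\le g\big(\lfloor|V(Z)|/c\rfloor\big)=N(y(Z)).\qquad\square$$

*(Proof of Theorem 5.1, continued.)* The functions $F_1$ and $F_2$ are integer-valued on packings. So, for $W$ sufficiently large, every packing satisfies

$$W^2F_1(x)+WF_2(x)+F_3(x)\le0. \tag{5.6}$$

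The coefficient vector $\alpha$ of (5.6) is reduced, since its support avoids the symbol $0$. It equals $\gamma$ on $D$.

Call a packing *tight* if $F_1=F_2=F_3=0$ on it. No tuple of $\Gamma$ can be added to a tight packing, by Lemma 3.1(i), and $\alpha\ge0$ outside $\Gamma$. Hence every solution containing a tight packing satisfies (5.6) with equality.

**Lemma 5.3.** *The face of $P_I^{(k,s)}$ defined by (5.6) is non-empty. If $a$ is reduced and $ax=a_0$ on this face, then the restriction of $a$ to $D$ is a multiple of $\gamma$.*

*Proof.* Let $\mathcal R$ be a set of rows covered by one $D_j$. Let $V_{\mathcal R}$ be the union of the sets $T(\rho')$ over the siblings $\rho'$ of its members. For a state $Z$ with $V(Z)=V_{\mathcal R}$, form $Y(Z,\mathcal R)$ from $Z\cup M$ as follows. For each $\rho\in\mathcal R$, remove the codeword $b_\rho$ containing $\rho$, and insert $(\rho')^*$ for every sibling $\rho'$ of $\rho$.

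The result is a packing with $F_1=F_2=0$ that leaves $\mathcal R$ uncovered. By (5.4), packings of the following three kinds exist, and they are tight.

a) $Y(Z,\emptyset)$, for any state $Z$ with $V(Z)=\emptyset$. Here $y(Z)$ can be any binary zero of $N$.

b) $Y(Z,\{\rho\})$ with $y(Z)=0$, for any row $\rho$ covered by $D$. Here $|V(Z)|=(R-1)^2<c$.

c) $Y(Z,\mathcal R)\cup X$, where $X$ consists of the $t$ highest ranked members of some $D_j$ and $\mathcal R$ is its set of rows. Here $N(y(Z))=g(t)=\gamma(X)$.

In each of these packings, a row of a tuple outside $C_1$ is covered by $\Gamma$, belongs to $\mathcal T$, or lies in a removed codeword. At most one codeword is removed from each box, so the rows of the last kind form an $O(1/\ell)$-sparse set. By Lemma 2.6, all these packings are robust. The face is therefore non-empty, and Lemma 2.4 gives $a(Y)=a_0$ for each such packing $Y$.

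By (a), $a(Z)=a_0-a(M)$ whenever $V(Z)=\emptyset$. Lemma 3.2(ii) now provides a vector $\beta\in\mathbb R^{\mathcal T}$ and a linear function $L$ such that every state satisfies

$$a(Z)=a_0-a(M)+\beta(V(Z))+L(y(Z)).$$

By (a) again, $L$ vanishes on the binary zeros of $N$. So $L=-\mu N$ for some $\mu\in\mathbb R$.

By (b), every row $\rho$ covered by $D$ satisfies

$$-a_{b_\rho}+\sum_{\rho'\text{ a sibling of }\rho}\big(a_{(\rho')^*}+\beta(T(\rho'))\big)=0. \tag{5.7}$$

Subtract (5.7), for all $\rho\in\mathcal R$, from the equation given by (c). What remains is $a(X)=\mu g(t)$. Comparing consecutive values of $t$ gives $a_e=\mu\gamma(e)$ for all $e\in D$. □

*(Proof of Theorem 5.1, concluded.)* Using Lemma 2.3(i), fix one reduced inequality for every facet. The vector $\alpha$ is a non-negative combination of the normals of the facets containing the face (5.6), plus a vector defining a constant function on $P_I^{(k,s)}$. That last vector is reduced, so it is zero by Lemma 2.3(ii).

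Hence one of these normals does not vanish on $D$. By Lemma 5.3, its restriction to $D$ is a non-zero multiple of $\gamma$. All rankings have maximum value $m$, so different rankings are not proportional and give different facets.

The number of facets is therefore at least

$$\prod_{j=1}^\nu|D_j|!\ \ge\ \Big(\frac{|D|}{3\nu}\Big)^{|D|},$$

where we used $t!\ge(t/3)^t$ and the convexity of $t\log t$. By (5.2) and (5.5), the logarithm of the right-hand side is at least

$$(1-R\varepsilon-o(1))\,\big(s-(k+R+1)\eta-o(1)\big)\,n^k\log n.$$

Since $\varepsilon$ and $\eta$ can be arbitrarily small, the theorem follows. □

## 6 Extended formulations

**Theorem 6.1.** *For fixed $k\ge3$ and $1\le s<k$, we have $\operatorname{xc}(P_I^{(k,s)})=2^{\Theta(n^s)}$ as $n\to\infty$.*

*Proof.* For the upper bound, form an acyclic network whose nodes are the sets of rows. For every node $G$ and every tuple $e$ with no row in $G$, draw an arc labelled $e$ from $G$ to the union of $G$ with the rows of $e$. The directed paths from $\emptyset$ to the set of all rows are the orderings of solutions. So the unit flow polytope projects onto $P_I^{(k,s)}$. It has at most $n^k2^{Rn^s}$ facets.

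For the lower bound we need only Theorem 2.2 and Section 3.1, and the letters $p,E,M,Z$ are given new meanings.

**Paths.** Take a wire of odd length $L$ with $S_0=S_L=\{1,\dots,s\}$. Require that, for each $i\le s$, some odd step leads from $S_0$ to $(S_0\setminus\{i\})\cup\{s+1\}$. This is possible because the graph of types is connected and not bipartite.

Let $p=\Theta(n)$ be a prime. Give each letter its own copy of $\mathbb F_p$ among the symbols, except that corresponding letters of $\rho_0$ and $\rho_L$ share a copy. Take $p/n$ so small that every packing on these symbols extends to a solution. By (3.1), distinct rows of the wire have disjoint sets of possible values, apart from the pair $\rho_0,\rho_L$.

A *path* is an assignment of values to the letters such that $e^j$ belongs to the Reed–Solomon code for every even $j$. To generate a uniform path, choose $\rho_0$ uniformly and choose the new letters uniformly at odd steps. The even steps are forced. Each row of the wire is then uniform on $\mathbb F_p^s$.

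The polynomial interpolating $\rho_j$ does not change at an even step. At an odd step it changes by an independent uniform multiple of $\prod_{i\in S_{j-1}\cap S_j}(X-i)$. By the choice of the wire, these products span the polynomials of degree less than $s$. Hence $\rho_0$ and $\rho_L$ are independent.

Call the possible values of $\rho_0,\dots,\rho_L$ *links*, and the $p^s$ possible values of $\rho_0$ *ends*. Let $E$ be the set of tuples occurring in paths. Each of them contains exactly two links, which are not both ends. So, for every set $U$ of links of odd size, all solutions satisfy

$$\sum\{x_e: e\in E,\text{ both links of }e\text{ lie in }U\}\le(|U|-1)/2. \tag{6.1}$$

The tuples occurring at even steps form a packing $M$, which covers all links except the ends. Call a family of paths *disjoint* if the rows of all its paths have pairwise distinct values. For a disjoint family $\mathcal A$, replace in $M$ the even tuples of its paths by their odd tuples. Call the resulting packing $M(\mathcal A)$, and fix a solution $x(\mathcal A)$ containing it. This solution contains no further tuple of $E$, because $M(\mathcal A)$ covers every link that is not an end.

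Let $Z$ be a set of ends of odd size, and let $\mathcal A\cup\mathcal B$ be a disjoint family with all its ends in $Z$. Let $U(Z,\mathcal B)$ consist of $Z$ and all links that are not ends, with the links of the paths in $\mathcal B$ removed.

Each tuple of $M(\mathcal A)$ has both or neither of its links in $U(Z,\mathcal B)$. The members of $U(Z,\mathcal B)$ not covered by $M(\mathcal A)$ are the $|Z|-2|\mathcal A\cup\mathcal B|$ ends in $Z$ that lie on no path of $\mathcal A\cup\mathcal B$. So $U(Z,\mathcal B)$ has odd size, and the slack of $x(\mathcal A)$ in (6.1) is $(|Z|-1)/2-|\mathcal A\cup\mathcal B|$.

Put $r=\operatorname{xc}(P_I^{(k,s)})+1$. By Yannakakis' theorem ([18], see [12, Fact 2]), one can assign vectors in $\mathbb R_+^r$ to vertices and to valid inequalities so that their inner products are the slacks. Thus there are non-negative vectors with

$$\langle u(\mathcal A),v(Z,\mathcal B)\rangle=\frac{|Z|-1}2-|\mathcal A\cup\mathcal B|. \tag{6.2}$$

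**Averaging.** Let $\mathcal Q$ be a disjoint family of $t-1$ paths, with a split $\mathcal Q=\mathcal Q_1\sqcup\mathcal Q_2$. Let $Z$ consist of its ends and five further ends. Let $\mathcal A$ be $\mathcal Q_1$ together with a uniform random subset of $\mathcal Q_2$. Independently, let $\mathcal B$ be $\mathcal Q_2$ together with a uniform random subset of $\mathcal Q_1$.

For a further path $P$ with ends in $Z$ such that $\mathcal Q\cup\{P\}$ is disjoint, put

$$u^0=\mathbb E\,u(\mathcal A),\quad u^P=\mathbb E\,u(\mathcal A\cup\{P\}),\quad v^0=\mathbb E\,v(Z,\mathcal B),\quad v^P=\mathbb E\,v(Z,\mathcal B\cup\{P\}).$$

By (6.2),

$$\langle u^0,v^0\rangle=2,\qquad\langle u^P,v^P\rangle=\langle u^P,v^0\rangle=\langle u^0,v^P\rangle=1,\qquad\langle u^P,v^{P'}\rangle=0, \tag{6.3}$$

where the last equation holds for two such paths $P,P'$ that are disjoint. Define

$$I_P=\{i:u^P_iv^P_i>0\},\qquad W_P=\min\Big\{1,\ \sum_{i\in I_P}u_i^0v_i^0\Big\}.$$

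**Lemma 6.2.** *Let $\mathcal P$ be a disjoint family of $t$ paths, and let $Z$ consist of its ends and three further ends. Choose $P\in\mathcal P$ uniformly, and split $\mathcal Q=\mathcal P\setminus\{P\}$ uniformly. Then $\mathbb E\,(1-W_P)\le8(\log_2r)/t$.*

*Proof.* By (6.3), the sequences $\pi_i=u_i^Pv_i^P$, $\pi_i'=u_i^Pv_i^0$ and $\pi_i''=u_i^0v_i^P$ are probability distributions. Let $d$ be the Hellinger distance, so that $d^2(\pi,\pi')=1-\sum_i\sqrt{\pi_i\pi'_i}$. Since $\pi_i'\pi_i''=\pi_iu_i^0v_i^0$, the Cauchy–Schwarz inequality gives $W_P\ge(1-d^2(\pi',\pi''))^2$. By the triangle inequality,

$$1-W_P\le2d^2(\pi',\pi'')\le4\big(d^2(\pi,\pi')+d^2(\pi,\pi'')\big). \tag{6.4}$$

Now take a uniform split $\Sigma$ of all of $\mathcal P$, and generate $\mathcal A$ and $\mathcal B$ from it as above. Let $X_P$ be the fair bit recording whether $P$ lies in both families. Choose a random index $J$, equal to $i$ with probability $u_i(\mathcal A)v_i(Z,\mathcal B)$. This is a distribution by (6.2).

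The bits $X_P$ are independent given $\Sigma$, so mutual information satisfies $\sum_PI(J;X_P\mid\Sigma)\le\log_2r$. Given $\Sigma$, the laws of $J$ for the two values of $X_P$ are $\pi,\pi'$ or $\pi,\pi''$, according to the side of the split containing $P$. The information that a variable carries about a fair bit is at least the squared Hellinger distance between its two conditional laws ([6]). Hence the average of $d^2(\pi,\pi')+d^2(\pi,\pi'')$ is at most $2(\log_2r)/t$. Now apply (6.4). □

*(Proof of Theorem 6.1, concluded.)* Let $\mathcal Q$ consist of $t-1$ independent uniform paths, conditioned on being disjoint, and split it uniformly. Choose independent uniform ends $z_j$, $j\in\mathbb Z_5$. Given these, choose independent uniform paths $P_j$ from $z_j$ to $z_{j+1}$. Each $P_j$ is a uniform path, independent of the other three ends. It is also independent of $P_{j+2}$. Let $Z$ consist of the $z_j$ and the ends of $\mathcal Q$.

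Let $\Omega_j$ be the event that $\mathcal Q$ and $P_j$ together form a disjoint family and $|Z|=2t+3$. Let $\Omega$ be the event that all $\Omega_j$ hold and that $P_j$ and $P_{j+2}$ are disjoint for all $j$.

A uniform path contains a given row with probability $O(p^{-s})$. So we may take $t=\lfloor c_0p^s\rfloor$, with a small constant $c_0>0$, such that disjoint families of $t$ paths exist and $\Pr(\Omega)\ge0.99$.

Suppose that $\log_2r\le t/800$. Conditioned on $\Omega_j$, the $t$ paths of $\mathcal Q\cup\{P_j\}$ are exchangeable, even given the other three ends. Lemma 6.2 gives $\mathbb E(1-W_{P_j}\mid\Omega_j)\le0.01$. Therefore

$$\mathbb E\Big(\mathbf 1_\Omega\sum_jW_{P_j}\Big)\ge5\,(0.99-0.01)>4.$$

On $\Omega$, however, (6.3) shows that $I_{P_j}$ and $I_{P_{j+2}}$ are disjoint. The pairs $\{j,j+2\}$ form a cycle of length five, so every index lies in at most two of the five sets $I_{P_j}$. Hence $\sum_jW_{P_j}\le2\langle u^0,v^0\rangle=4$, a contradiction. Thus $\log_2r>t/800$, and $t$ is of order $n^s$. □

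## 7 Concluding remarks

For fixed $k\ge3$ and $1\le s<k$, we have determined the logarithm of the number of facets of $P_I^{(k,s)}$ asymptotically, and the logarithm of its extension complexity up to a constant factor. In terms of the dimension $d=(1-o(1))n^k$, there are $d^{(s/k+o(1))d}$ facets.

The same estimate counts facets up to permutations of symbols and indices, since there are only $k!\,(n!)^k$ such symmetries. It also holds for the convex hull of all packings, which has $P_I^{(k,s)}$ as a face and to which the proof of Proposition 2.1 applies.

Both theorems are asymptotic, and the proofs give no useful bounds for small orders. The constant in the exponent of Theorem 6.1 is not determined here.

## References

[1] Alon N., Moitra A. and Sudakov B., Nearly complete graphs decomposable into large induced matchings and their applications, Journal of the European Mathematical Society **15** (2013) 1575-1596.

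[2] Appa G., Magos D. and Mourtos I., On multi-index assignment polytopes, Linear Algebra and its Applications **416** (2006) 224-241.

[3] Avis D. and Tiwary H.R., On the extension complexity of combinatorial polytopes, Mathematical Programming **153** (2015) 95-115.

[4] Balas E. and Saltzman M.J., Facets of the three-index assignment polytope, Discrete Applied Mathematics **23** (1989) 201-229.

[5] Bárány I. and Pór A., On 0-1 polytopes with many facets, Advances in Mathematics **161** (2001) 209-228.

[6] Bar-Yossef Z., Jayram T.S., Kumar R. and Sivakumar D., An information statistics approach to data stream and communication complexity, Journal of Computer and System Sciences **68** (2004) 702-732.

[7] Braun G. and Pokutta S., Common information and unique disjointness, Algorithmica **76** (2016) 597-629.

[8] Bulutoglu D., Finding the dimension of a non-empty orthogonal array polytope, arXiv:1909.02123.

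[9] Castillo F. and Ferroni L., Almost factorial many facets for 0/1-polytopes, arXiv:2608.27247.

[10] Dokka T. and Spieksma F.C.R., Facets of the axial three-index assignment polytope, Discrete Applied Mathematics **201** (2016) 86-104.

[11] Euler R., Burkard R.E. and Grommes R., On Latin squares and the facial structure of related polytopes, Discrete Mathematics **62** (1986) 155-181.

[12] Göös M., Jain R. and Watson T., Extension complexity of independent set polytopes, SIAM Journal on Computing **47** (2018) 241-269; arXiv:1604.07062.

[13] Keevash P., The existence of designs II, arXiv:1802.05900.

[14] Lee J., The dimension of multi-index assignment polytopes and Latin-square transversal polytopes, via association schemes, arXiv:2611.12780.

[15] Magos D. and Mourtos I., Clique facets of the axial and planar assignment polytopes, Discrete Optimization **6** (2009) 394-413.

[16] Magos D., Mourtos I. and Appa G., Polyhedral results for assignment problems, CDAM Research Report LSE-CDAM-2002-01 (2002).

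[17] Rothvoss T., The matching polytope has exponential extension complexity, Journal of the ACM **64** (2017), Article 41.

[18] Yannakakis M., Expressing combinatorial optimization problems by linear programs, Journal of Computer and System Sciences **43** (1991) 441-466.

[19] Ziegler G.M., Lectures on 0/1-polytopes, in *Polytopes: Combinatorics and Computation* (Birkhäuser, 2000) 1-41.

[20] Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence, preprint, arXiv:2612.35578.
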